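# Identification of Volterra Filters in Unknown Colored Noise: Theory and Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Error whitening removes the bias that white input noise causes in a linear filter. In this paper, we ask what can be identified when the filter is nonlinear, its order is unknown, and the noise has an unknown law. We consider finite-memory polynomial (Volterra) filters. The input is stationary, has moments of all orders and geometrically decaying cumulants, and satisfies no polynomial identity. The input and output noises are independent of each other and of the input, but are otherwise arbitrary. We prove that the law of the noisy data determines the filter, including its memory and degree, up to constant input and output offsets. The only exception is a linear filter with a Gaussian input. The offsets vanish if the noises have zero mean and the admitted inputs have everywhere finite moment generating functions. We also give a criterion that is consistent up to offsets over compact model classes, for ergodic data with all moments. For a nonlinear filter and stationary input noise with a known finite dependence range, finitely many moment equations suffice, and root-$N$ consistent sample moments yield a polynomial convergence rate.

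**Index Terms**—Colored noise, cumulants, error whitening, errors-in-variables, identifiability, Volterra filters.

## I. INTRODUCTION

Noise in the measured input biases a filter trained by least squares. The error whitening criterion (EWC) of Rao, Erdogmus, and Principe [1] avoids this bias by using correlations at lags that white noise cannot reach. Their paper closes with three problems: colored noise, nonlinear systems, and unknown model order. One question underlies all three. If no lag is free of noise and the form of the filter is unknown, do the data still determine the system?

For linear systems, the answer is well understood [2]. Second-order statistics are generally insufficient in colored noise [3], whereas higher order statistics succeed for suitable non-Gaussian inputs [4], [5]. These results descend from the cross-cumulant method of Geary [6] and from Reiersøl's theorem that a static linear relation is identifiable unless its regressor is Gaussian [7]. Ben-Moshe [8] extended that theorem to several regressors and noted that the corresponding nonlinear problem was unresolved.

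Methods for nonlinear dynamic systems rely on additional structure, such as white Gaussian noise [9], informative lagged correlations [10], or a cyclostationary input [11]. Two general static results come closest to the present work. Schennach and Hu [12] identify a nonparametric regression on one scalar regressor, outside an explicit family, under density conditions and with nonvanishing characteristic functions. Gassiat, Le Corff, and Lehéricy [13] allow vector signals and arbitrary noise laws. They require tails lighter than Gaussian and a dependence condition, which they verify through injectivity of the regression map. Both results allow nonpolynomial maps, but neither settles the filtering problem. A block of outputs of a filter with memory depends on more input samples than it has entries, and Gaussian inputs are standard.

In this paper, we will settle the question for Volterra filters whose stationary inputs have all moments, have geometrically decaying cumulants, and satisfy no polynomial identity. Apart from independence, nothing is assumed about the two noises. They may be colored, nonstationary, and without moments. The filter is identified up to offsets unless it is linear and its input is Gaussian (Theorem 2). With zero-mean noises and everywhere finite input moment generating functions, the filter and the input law are identified exactly (Theorem 3).

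The proof represents the error of a competing filter by a differential operator. Time invariance forces this operator and its iterated commutators to commute, and these relations determine the filter. The use of iterated commutators on a joint eigenfunction is borrowed from the bispectral problem of Duistermaat and Grünbaum [14]. The counting in Appendix A is in the style of the dimension theory of Weyl algebra modules [15].

Section II states the model. Section III develops the properties of the error operator, and Section IV proves the identification theorems. Estimators are given in Section V, followed by examples, limitations, and conclusions.

## II. NOISE-FREE STATISTICS OF NOISY DATA

Let $f$ be a nonconstant real polynomial of degree $p$ in $n$ variables. We call $f$ *linear* if $p=1$. For a two-sided sequence $\xi$, write $f_k(\xi)=f(\xi_k,\dots,\xi_{k-n+1})$ and $W_k=\{k-n+1,\dots,k\}$. The same subscript convention applies to other filters, which we pad to a common length $n$. The observations are

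$$\hat x_k=x_k+v_k,\qquad \hat d_k=d_k+u_k,\qquad d_k=f_k(x),\qquad k\in\mathbb Z. \tag{1}$$

We regard an array $A(i_1,\dots,i_j)$, $j\ge2$, as a multilinear form. It is *short-range* if it is symmetric, is invariant under a common shift of its indices, and satisfies

$$|A(i_1,\dots,i_j)|\le C\rho^{\max i-\min i}$$

for some $C$ and $\rho<1$. A *model* is a quadruple $(f,x,v,u)$ satisfying the following assumptions.

- **A1)** The input $x$ is strictly stationary and has moments of all orders. No nonzero polynomial in finitely many of its samples vanishes almost surely.
- **A2)** Each cumulant array $\kappa_j$ of $x$, $j\ge2$, is short-range. The constants may depend on $j$.
- **A3)** The processes $x$, $v$, and $u$ are mutually independent.

For example, A1 and A2 hold for a stable ARMA process whose i.i.d. innovations have a density and all moments. White and Gaussian inputs are included.

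Constants can be moved between signals and noises. Without further information, the most that can be identified is therefore the class

$$[f]=\{f(\cdot+c\mathbf 1)+c_0:\ c,c_0\in\mathbb R\},$$

where $\mathbf 1$ is the all-ones vector. All members of $[f]$ have the same active lags, degree, and highest order kernel.

A *cross-cumulant* is a joint cumulant involving at least one input sample and at least one output sample. The following fact is known [6], [13].

**Lemma 1:** Under A1 and A3, the law of $(\hat x,\hat d)$ determines all cross-cumulants of $(x,d)$.

*Proof:* On a finite window, the characteristic functions satisfy $\hat\chi(s,t)=\chi(s,t)\chi_v(s)\chi_u(t)$. None of them vanishes near the origin, and there

$$\frac{\hat\chi(s,t)}{\hat\chi(s,0)\hat\chi(0,t)}=\frac{\chi(s,t)}{\chi(s,0)\chi(0,t)}.$$

The right side is smooth, and the Taylor coefficients of its logarithm give the cross-cumulants. □

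In the proofs, we center the input and translate $f$ accordingly. This changes neither $[f]$ nor the cross-cumulants. Define

$$\phi(s,t)=E\exp(s\cdot x+t\cdot d).$$

This is a *formal* power series in the variables $s_i,t_k$, $i,k\in\mathbb Z$. No convergence is assumed. We write $\partial$ for differentiation in $s$.

A *candidate* consists of a polynomial filter $\tilde f$ and symmetric shift-invariant arrays $\tilde\kappa_j$, $j\ge2$. Complex coefficients are allowed, and the arrays need not come from a probability law. Set

$$\tilde\phi(s,t)=\exp\Big(\sum_k t_k\tilde f_k(\partial)\Big)\exp\Big(\sum_{j\ge2}\frac{\tilde\kappa_j(s,\dots,s)}{j!}\Big).$$

For a centered model, this is its moment generating series. The cross-cumulants of a candidate are the derivatives of $\log\tilde\phi$ at zero that involve both $s$ and $t$. The candidate *matches* the data if these equal the true ones. Equivalently,

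$$\tilde\phi=e^{a(s)+b(t)}\phi,\qquad a(s)=\sum_{j\ge2}\frac{A_j(s,\dots,s)}{j!},\qquad A_j=\tilde\kappa_j-\kappa_j, \tag{2}$$

for some series $b$. We write $\Gamma=A_2$ and $M=\nabla^2a(s)$.

## III. SOME PROPERTIES OF THE ERROR OPERATOR

Throughout this section, A1 holds and the candidate matches the data. An *operator* is a finite sum $\sum_\alpha c_\alpha(s)\partial^\alpha$ whose coefficients are formal series in $s$.

*1) Orthogonality of Error to Input:* Define

$$P_k=f_k(\partial),\qquad Q_k=e^{-a}\tilde f_k(\partial)e^{a}=\tilde f_k(\partial+\nabla a),\qquad D_k=Q_k-P_k.$$

We have $P_k\phi=\partial_{t_k}\phi$ and $\tilde f_k(\partial)\tilde\phi=\partial_{t_k}\tilde\phi$. Hence (2) gives

$$D_k\phi=(\partial_{t_k}b)\,\phi. \tag{3}$$

The operator $D_k$ represents the difference between the two filter outputs, compensated for the difference between their inputs. Equation (3) says that $D_k\phi/\phi$ does not depend on the input variable $s$. It plays the role of the orthogonality relation in [1].

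*2) Rigidity:* The next lemma turns identities satisfied by $\phi$ into identities between operators.

**Lemma 2:** An operator that annihilates $\phi$ is zero. The same holds for $\tilde\phi$.

*Proof:* See Appendix A. □

Put $C_k=D_k$, and define recursively $C_{k_1\dots k_{j+1}}=[C_{k_1\dots k_j},P_{k_{j+1}}]$.

**Lemma 3:** The operators $C_{\mathbf k}$ commute with one another. If one of them has constant coefficients, it is a scalar.

*Proof:* If $C\phi=\beta(t)\phi$, then

$$[C,P_l]\phi=\partial_{t_l}(\beta\phi)-\beta\,\partial_{t_l}\phi=(\partial_{t_l}\beta)\phi.$$

By (3), $C_{\mathbf k}\phi=b_{\mathbf k}(t)\phi$, where $b_{\mathbf k}$ is the corresponding derivative of $b$. Thus $[C_{\mathbf k},C_{\mathbf l}]$ annihilates $\phi$ and vanishes by Lemma 2. If $C_{\mathbf k}$ has constant coefficients, it commutes with every $P_l$, so $b_{\mathbf k}$ is constant. Apply Lemma 2 to $C_{\mathbf k}-b_{\mathbf k}$. □

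The lemma also holds with the true system and the candidate exchanged. Moreover, $\tilde f$ has degree $\tilde p\ge1$. Otherwise, $D_k$ would be a nonscalar operator with constant coefficients.

*3) Symbols:* The symbol of an operator is obtained by writing its coefficients on the left and replacing $\partial$ by $\xi$. The product $LL'$ has symbol

$$\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha L\;\partial_s^\alpha L'. \tag{4}$$

If the orders are at most $m$ and $m'$, the commutator has order at most $m+m'-1$. Its part of that order is the bracket $\{F,G\}=\partial_\xi F\cdot\partial_sG-\partial_sF\cdot\partial_\xi G$ of the parts of orders $m$ and $m'$.

Let $h$ and $\tilde h$ be the highest degree homogeneous parts of $f$ and $\tilde f$. Put $g_k=\nabla h_k(\xi)$ and $\tilde g_k=\nabla\tilde h_k(\xi)$. The operator $Q_k-\tilde f_k(\partial)$ has order at most $\tilde p-1$, with part $\tilde g_k\cdot\nabla a$ of that order. By induction, for $j\ge2$, the operator $C_{k_1\dots k_j}$ has order at most $\tilde p-1+(j-1)(p-1)$. Its part of that order is $(-1)^{j-1}F_{\mathbf k}$, where

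$$F_{\mathbf k}(s,\xi)=\nabla^ja(s)(\tilde g_{k_1},g_{k_2},\dots,g_{k_j}). \tag{5}$$

*4) Regular Families:* Let $S$ be the shift. A family of vectors $(y_k)_{k\in\mathbb Z}$ is *regular* if $y_{k+n}=S^ny_k$ and, for fixed $i_0\le i_1$, each $y_k$ is supported in $[k-i_1,k-i_0]$ with nonzero entries at both ends. The shifts of a nonzero finitely supported vector form a regular family.

A *generic* $\xi$ is a real $n$-periodic sequence at which finitely many prescribed nonzero polynomials in $\xi_1,\dots,\xi_n$ do not vanish. For any nonconstant filter $q$ of length $n$, the family $\nabla q_k(\xi)$ is regular at generic $\xi$.

Finally, cut sequences into consecutive blocks of length $n$. A sequence is *tame* if its $m$th block is a polynomial function of $m$.

**Lemma 4:**

(i) Suppose an array tends to zero as any one index tends to $\pm\infty$ with the others fixed. Assign a regular family to each slot. If the array vanishes on all choices from these families, it is zero.

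(ii) Let $A$ be short-range, and let $y\ne0$ be finitely supported. If $A(y,\cdot,\dots,\cdot)$ vanishes on regular families, then $A=0$.

(iii) Let $G\ne0$ be a short-range matrix and $(y_l)$ a regular family. No nonzero geometrically decaying sequence $y$ satisfies $y^TGy_l=0$ for all $l$.

(iv) In the setting of (iii), every tame sequence equals $\sum_l\lambda_lGy_l$ for some tame $\lambda$. For real data, $\lambda$ can be taken real.

*Proof:* See Appendix B. □

## IV. NOISE REJECTION FOR VOLTERRA FILTERS

We will first classify the matching candidates and then specialize to models.

**Theorem 1 (Matching Candidates):** Let the centered input satisfy A1. Suppose a candidate matches the data and every $A_j$ is short-range. Then one of the following holds.

(a) The series $a$ is zero, and $\tilde f-f$ is constant.

(b) Both filters are linear, and $\tilde h\ne h$. For $j\ge3$, we have $A_j=0$ and $\kappa_j(\tilde g_k-g_k,\cdot,\dots,\cdot)=0$ for all $k$.

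(c) We have $p\ge2$, $\tilde h=h$, and $\Gamma\ne0$, and $\tilde f(\cdot+c\mathbf 1)-f$ is constant for some scalar $c$. For a real candidate, $c$ is real.

*Proof:* If $a=0$, then $D_k=(\tilde f-f)_k(\partial)$, and Lemma 3 gives (a). Assume from now on that $a\ne0$.

*Step 1: Different leading forms.* Suppose $\tilde h\ne h$. Let $\gamma\ne0$ be the part of $\tilde f-f$ of degree $\max(p,\tilde p)$. The leading symbol of $D_l$ is $\gamma_l(\xi)$. By (5), the relation $[D_l,C_{ki}]=0$ gives

$$\nabla^3a(s)(\nabla\gamma_l,\tilde g_k,g_i)=0\qquad\text{for all }l,k,i.$$

Apply Lemma 4(i) to each Taylor coefficient at a generic $\xi$. We obtain $A_j=0$ for $j\ge3$. Hence $a=\frac12s^T\Gamma s$ with $\Gamma\neq0$.

The symbol of $D_k$ now has degree at most $\tilde p$ in $s$, with part $\tilde h_k(\Gamma s)$ of that degree. By (4), commutation with $P_l$ lowers this degree by one and applies $-\nabla f_l(\xi)\cdot\partial_s$ to the top part. Thus $C_{kl_1\dots l_{\tilde p}}$ has constant coefficients, and its symbol is

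$$(-1)^{\tilde p}\,\nabla^{\tilde p}\tilde h_k\big(\Gamma\nabla f_{l_1}(\xi),\dots,\Gamma\nabla f_{l_{\tilde p}}(\xi)\big).$$

By Lemma 3, this is a scalar. If $p\ge2$, its part of degree $\tilde p(p-1)$ must vanish:

$$\nabla^{\tilde p}\tilde h_k(\Gamma g_{l_1},\dots,\Gamma g_{l_{\tilde p}})=0.$$

At generic $\xi$, Lemma 4(iii) shows that the restrictions of the vectors $\Gamma g_l$ to $W_k$ span $\mathbb C^{W_k}$. This forces $\tilde h=0$, a contradiction. Therefore $p=1$. Exchanging the true system and the candidate gives $\tilde p=1$.

Setting $t=0$ in (3) now shows that $(\tilde g_k-g_k)\cdot\nabla\log\phi(s,0)$ is affine in $s$. This proves (b).

*Step 2: Equal leading forms imply $\Gamma\ne0$.* Suppose $\tilde h=h$. If $p=1$, then $D_k$ is multiplication by $g_k\cdot\nabla a$ plus a constant. By (3), it does not depend on $s$, and Lemma 4(i) gives $a=0$. Hence $p\ge2$.

Let $r$ be the part of $\tilde f-f$ of degree $p-1$. The operator $D_l$ has order at most $p-1$. Its part of that order and the gradient of this part are

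$$\sigma_l=g_l\cdot\nabla a+r_l(\xi),\qquad \omega_l=\partial_\xi\sigma_l=\nabla^2h_l\,\nabla a+\nabla r_l.$$

Since $\partial_s\sigma_l=Mg_l$, Lemma 3 gives

$$\omega_l^TMg_i=\omega_i^TMg_l, \tag{6}$$

$$\omega_l\cdot\partial_sF_{\mathbf k}=(Mg_l)\cdot\partial_\xi F_{\mathbf k}. \tag{7}$$

Write $F^0_{\mathbf k}(\xi)=A_j(g_{k_1},\dots,g_{k_j})$, which is homogeneous of degree $j(p-1)$. At $s=0$, (7) becomes

$$A_{j+1}(\nabla r_l,g_{k_1},\dots,g_{k_j})=(\Gamma g_l)\cdot\partial_\xi F^0_{\mathbf k},\qquad j\ge2. \tag{8}$$

Suppose $\Gamma=0$, and let $j\ge3$ be the smallest index with $A_j\ne0$. If $r\ne0$, then (8) with $j-1$ in place of $j$ and Lemma 4(i) give $A_j=0$.

If $r=0$, take $\mathbf k$ of length $j$. The left side of (7) has no terms of degree below $j-1$ in $s$. The terms of degree $j-2$ therefore give

$$A_j(\partial_\xi F^0_{\mathbf k},g_l,s,\dots,s)=0\qquad\text{for all }l.$$

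At generic $\xi$, Lemma 4(i) provides $\mathbf k$ with $F^0_{\mathbf k}(\xi)\ne0$. By Euler's identity, the finitely supported vector $\partial_\xi F^0_{\mathbf k}(\xi)$ is nonzero. Lemma 4(ii) again gives $A_j=0$. Both cases are contradictory, so $\Gamma\ne0$.

*Step 3: A scaling law.* Fix a generic $\xi$. By Lemma 4(iv), there is a tame $\lambda$ with $\sum_l\lambda_l\Gamma g_l=\xi$. Define the tame sequence

$$V=\frac1{p-1}\sum_l\lambda_l\nabla r_l(\xi).$$

It is real if the candidate is real. Multiply (8) by $\lambda_l$ and sum over $l$. The sums converge absolutely, since the arrays are short-range. Euler's identity yields

$$A_{j+1}(V,g_{k_1},\dots,g_{k_j})=jA_j(g_{k_1},\dots,g_{k_j}).$$

For $j\ge2$, the array $A_{j+1}(V,\cdot,\dots,\cdot)$ tends to zero in each index separately. Lemma 4(i) therefore gives

$$A_{j+1}(V,\cdot,\dots,\cdot)=jA_j,\qquad j\ge2. \tag{9}$$

Since $\Gamma\ne0$, we conclude that $A_3$, $V$, and $r$ are all nonzero.

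By shift invariance, $SV$ also satisfies (9). Thus

$$2\Gamma SV=A_3(V,SV,\cdot)=2\Gamma V,$$

and so $\Gamma V=-c\mathbf 1$ for a scalar $c$. Put $\bar a=a-c\sum_is_i$ and $\mathcal V=(V-s)\cdot\partial_s$. Comparing Taylor coefficients and using (9), we obtain

$$\mathcal V\,\partial^\alpha\bar a=|\alpha|\,\partial^\alpha\bar a,\qquad|\alpha|\ge1. \tag{10}$$

For $|\alpha|=1$, the constant term of (10) is the relation $\Gamma V=-c\mathbf 1$.

*Step 4: The filters differ by offsets.* The sums defining $\mathcal V$ converge absolutely in each coefficient. Hence $\mathcal V$ is a derivation of the algebra generated by the series in (10). Give $\partial^\alpha\bar a$ the weight $|\alpha|$, and add weights in products. An expression of weight $m$ lies in the eigenspace of $\mathcal V$ for the eigenvalue $m$. Consequently, if a polynomial in these series vanishes, each of its weight components vanishes.

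Let $f^c=\tilde f(\cdot+c\mathbf 1)$ and $\delta=f^c-f$. Then $Q_k=f^c_k(\partial+\nabla\bar a)$, so the symbol of $D_k$ is

$$\delta_k(\xi)+\nabla f^c_k(\xi)\cdot\nabla\bar a+(\text{terms of weight at least }2).$$

Each $s$-derivative in (4) raises the weight by one. The symbol of $C_{ki}$ therefore starts with the weight-two term $-\nabla^2a(\nabla f^c_k,\nabla f_i)$. The weight-three component of $[D_l,C_{ki}]=0$ is then

$$\nabla^3a(s)(\nabla\delta_l,\nabla f^c_k,\nabla f_i)=0.$$

If $\delta$ were nonconstant, all three families would be regular at generic $\xi$. Setting $s=0$ and applying Lemma 4(i) would give $A_3=0$, contrary to Step 3. Hence $\delta$ is constant, which proves (c). □

**Theorem 2 (Identification in Arbitrary Noise):** Suppose two models $(f,x,v,u)$ and $(\tilde f,\tilde x,\tilde v,\tilde u)$ satisfy A1–A3 and give the same law to $(\hat x,\hat d)$. Their lengths and degrees need not be equal. Then either $[\tilde f]=[f]$, or both filters are linear and both inputs are Gaussian.

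*Proof:* Center both inputs. By Lemma 1, the second model is a matching candidate, and by A2 the arrays $A_j$ are short-range. Cases (a) and (c) of Theorem 1 give $[\tilde f]=[f]$. In case (b), A2 and Lemma 4(i) give $\kappa_j=0$ for $j\ge3$, and hence $\tilde\kappa_j=0$. Gaussian laws are determined by their moments, so both inputs are Gaussian. □

In case (c), the offset $c$ can survive even after both inputs are centered. We will now show that this case forces a singularity of $a$ at a real point, which is impossible for light-tailed inputs.

**Theorem 3 (Exact Identification):** In the setting of Theorem 2, suppose that $f$ is nonlinear or $x$ is non-Gaussian. Suppose also that $Ee^{\theta x_0}$ and $Ee^{\theta\tilde x_0}$ are finite for all real $\theta$. Then the centered input–output processes of the two models have the same law. If all four noises have zero mean, then $\tilde f=f$, and $\tilde x$ has the law of $x$.

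*Proof:* Case (b) of Theorem 1 is excluded by the proof of Theorem 2. Suppose case (c) holds, and retain the notation of Steps 2–4. The part of $\delta$ of degree $p-1$ vanishes, so $r=-c\,\mathbf 1\cdot\nabla h$. Consequently,

$$\sigma_k=g_k\cdot\nabla\bar a,\qquad\omega_k=\nabla^2h_k\,\nabla\bar a.$$

Fix $k$. Since $r\ne0$, we can choose a generic $\xi^0$ with $r_k(\xi^0)\ne0$. Lemma 4(iv), with $G$ the identity, gives a real tame $\tau$ such that $\sum_l\tau_lg_l(\xi^0)=V$. For $\eta$ supported in $W_k$, put

$$\xi=\xi^0+\eta,\qquad s(\eta)=V-\sum_l\tau_lg_l(\xi),\qquad H=\sum_l\tau_l\nabla^2h_l(\xi).$$

The vector $s(\eta)$ is polynomial in $\eta$, is supported in a fixed finite window, and vanishes at $\eta=0$. We may thus substitute it into the formal identities. The matrix $H$ is symmetric and banded, and its entries grow at most polynomially along the diagonal. All sums below converge absolutely in each coefficient of $\eta$.

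Equation (7), applied to $\sigma_k$ and $F_{li}$, reads

$$\nabla^3a(\omega_k,g_l,g_i)=(Mg_k)^T\big(\nabla^2h_l\,Mg_i+\nabla^2h_i\,Mg_l\big).$$

Multiply by $\tau_l$ and sum over $l$. We have $\sum_l\tau_lg_l=V-s$. By (10), $\nabla^3a(V-s,\cdot,\cdot)=2M$ and $M(V-s)=\nabla\bar a$. Hence

$$2\omega_k^TMg_i=(Mg_k)^THMg_i+(Mg_k)^T\omega_i.$$

Using (6), we obtain

$$y^TMg_i=0\quad\text{for all }i,\qquad\text{where }y=\omega_k-HMg_k.$$

Each coefficient of $y$, as a series in $\eta$, is a geometrically decaying sequence. A nonzero coefficient $y^0$ of lowest degree would satisfy $(y^0)^T\Gamma g_i(\xi^0)=0$ for all $i$, contrary to Lemma 4(iii). Thus $y=0$.

The restriction of $y$ to $W_k$ is the gradient of

$$\psi(\eta)=\sigma_k\big(s(\eta),\xi^0+\eta\big).$$

So $\psi$ has a constant Taylor series. By Hölder's inequality, both input moment generating functions are finite and positive on every finite window. The restriction of $a$ to such a window is therefore the Taylor series of a function that is real analytic on the whole space. It follows that $\psi$ is constant on all of $\mathbb R^{W_k}$.

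However, $\psi(0)=r_k(\xi^0)\ne0$. At the point $\eta$ for which $\xi$ vanishes on $W_k$, we have $g_k=0$ because $p\ge2$, and so $\psi=0$. This contradiction excludes (c).

Case (a) remains. The centered inputs have equal moments and finite moment generating functions, so they have the same law. The centered filters differ by a constant, which proves the first claim. With zero-mean noises, the input and output means are observed, and the second claim follows. □

## V. A CROSS-CUMULANT CRITERION

Enumerate the true cross-cumulants as $\Lambda_1,\Lambda_2,\dots$, and let $\hat\Lambda_i$ be their plug-in estimates from $N$ noisy samples. Set $\hat\Lambda_i=0$ when the record is too short. For a candidate $\theta=(\tilde f,\tilde\kappa)$, the corresponding value $\Lambda_i(\theta)$ is a polynomial in finitely many coordinates of $\theta$. Choose $I_N\to\infty$, and define

$$J_N(\theta)=\sum_{i\le I_N}2^{-i}\min\big\{1,\,|\hat\Lambda_i-\Lambda_i(\theta)|^2\big\}. \tag{11}$$

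Let $\Theta$ consist of the real candidates for which $\tilde f$ lies in a given compact set of filters of bounded length and degree, and

$$|\tilde\kappa_j(i_1,\dots,i_j)|\le C_j\rho_j^{\max i-\min i}$$

for given $C_j$ and $\rho_j<1$. Distances between filters are Euclidean distances between their coefficient vectors.

**Theorem 4 (Consistency):** Assume A1–A3, with $f$ nonlinear or $x$ non-Gaussian. Let $(\hat x,\hat d)$ be stationary and ergodic with all moments, and let $\Theta$ contain the true centered pair. Then any minimizers of (11) over $\Theta$ satisfy $\operatorname{dist}(\tilde f_N,[f])\to0$ almost surely.

*Proof:* The set $\Theta$ is compact and metrizable in the product topology. By the ergodic theorem, almost surely $\hat\Lambda_i\to\Lambda_i$ for every $i$. The function $\min\{1,z^2\}$ is bounded and Lipschitz, so $J_N$ converges uniformly to the continuous function

$$J(\theta)=\sum_i2^{-i}\min\{1,|\Lambda_i-\Lambda_i(\theta)|^2\}.$$

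Since $J$ vanishes at the true pair, every limit point of the minimizers matches the data. Theorem 1 applies, and case (b) is excluded as in Theorem 2. □

We will next obtain a finite criterion with a rate. Suppose $v$ is stationary and $L$-dependent for a known $L$, meaning that $(v_i)_{i\le k}$ is independent of $(v_i)_{i>k+L}$. Its cumulants vanish whenever the sorted indices have a gap larger than $L$.

Let $\alpha_j$ be unknown symmetric shift-invariant arrays with this property. Each has finitely many free entries. Let $\tilde f$ range over filters of a fixed length and degree that are at least those of $f$, and define

$$\mathcal E_i(\tilde f,\alpha)=\Lambda_i-\Lambda_i\big(\tilde f,\kappa(\hat x)-\alpha\big), \tag{12}$$

where $\kappa(\hat x)$ denotes the cumulants of the noisy input of orders two and higher. Let $\hat{\mathcal E}_i$ be (12) computed from sample moments.

For a linear filter and independent noise samples, the equations $\mathcal E_i=0$ include $\operatorname{cov}(\hat x_m,\hat d_k-\tilde f_k(\hat x))=0$ for $m\notin W_k$. The EWC normal equations are sums of such relations.

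**Theorem 5 (Finite Criterion and Polynomial Rate):** Let $f$ be nonlinear, and assume A1 and A3. Let $v$ be stationary and $L$-dependent, and let $(\hat x,\hat d)$ be stationary with all moments. Then there is a finite $I_0$, depending on the true system and signals, such that every real solution of $\mathcal E_1=\dots=\mathcal E_{I_0}=0$ has $\tilde f\in[f]$.

Fix $I\ge I_0$ and a compact box for the unknowns in the first $I$ equations and the coefficients of $\tilde f$, containing their true values. If each sample moment has error $O_P(N^{-1/2})$, then minimizers of $\sum_{i\le I}\hat{\mathcal E}_i^2$ over the box satisfy

$$\operatorname{dist}(\tilde f_N,[f])=O_P(N^{-\nu})\qquad\text{for some }\nu>0.$$

*Proof:* For any complex solution of all the equations, $A_j=\kappa_j(v)-\alpha_j$ is banded and hence short-range. By Theorem 1, $\tilde f$ belongs to the set $[f]_{\mathbb C}$ obtained by allowing complex offsets.

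By Chevalley's theorem, the polynomial image $[f]_{\mathbb C}$ is constructible, and so is its complement. The condition $\tilde f\notin[f]_{\mathbb C}$ is therefore equivalent to the solvability of finitely many polynomial equations in auxiliary unknowns. Adjoining these to all the equations $\mathcal E_i=0$ gives a system with no complex solution.

Every proper ideal of the polynomial ring over $\mathbb C$ in countably many variables has a common zero [16]. Thus $1$ lies in the ideal of our system, and a finite subsystem is already inconsistent. This gives $I_0$, with $[f]_{\mathbb C}$ in place of $[f]$.

Now suppose that $\tilde f=f(\cdot+c\mathbf 1)+c_0$ is real. If $\mathbf 1\cdot\nabla f$ is constant, we can take $c=0$. Otherwise, let $m\ge1$ be its degree. The degree-$m$ part of $\tilde f-f$ is $c$ times that of $\mathbf 1\cdot\nabla f$, so $c$ is real. In both cases, $\tilde f\in[f]$.

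The Łojasiewicz inequality [17, Cor. 2.6.7] states the following. If $G_1,G_2$ are continuous semialgebraic functions on a compact semialgebraic set and $G_2$ vanishes wherever $G_1$ does, then $|G_2|^q\le C|G_1|$ for some $C$ and integer $q\ge1$. On our box, it gives

$$\operatorname{dist}(\tilde f,[f])^q\le C\sum_{i\le I}\mathcal E_i^2.$$

Uniformly on the box, $\hat{\mathcal E}_i-\mathcal E_i=O_P(N^{-1/2})$. Comparison with the true point shows that the right side is $O_P(N^{-1})$ at a minimizer. Take $\nu=1/q$. □

## VI. EXAMPLES AND DISCUSSION

*1) The Linear Gaussian Exception:* The exception in Theorem 2 is the classical one [3], [7], and it cannot be removed. Let $x$ be centered Gaussian, let $f$ be linear without a constant term, and take $\lambda>1$. In the first model, let $v=0$, and let $u$ be centered Gaussian with $\lambda-1$ times the covariance of $d$. In the second, let $\tilde f=\lambda f$ and $\tilde u=0$. Let $\tilde x$ and $\tilde v$ be centered Gaussian with $1/\lambda$ and $1-1/\lambda$ times the covariance of $x$. The two observed processes are Gaussian with identical covariances.

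*2) White Inputs:* Let $x$ be white, centered, and Gaussian with variance $\varsigma^2$, and let $d_k=\beta x_k^2$. Delayed samples carry no information, and all input–output covariances vanish. Nevertheless,

$$\operatorname{cum}(x_k,x_k,d_k)=2\beta\varsigma^4,\qquad\operatorname{cum}(x_k,x_k,d_k,d_k)=8\beta^2\varsigma^6,$$

and these determine $\beta\ne0$. Theorem 2 shows that identification persists without knowing that the input is white or Gaussian, or that the filter is quadratic or memoryless.

*3) Why Case (c) Occurs:* Let $x_k$ be i.i.d. $\mathcal N(\mu,1)$ with $\mu\ne0$, and let $d_k=x_k^2$. Weighting the density of each sample by $x_k/\mu$ multiplies the uncentered generating series by

$$\prod_k\frac{1+s_k/\mu}{1-2t_k}.$$

All cross-cumulants are preserved, while the input mean moves to $\mu+1/\mu$. This matching candidate is a signed measure, and its generating function vanishes at $s_k=-\mu$. Algebra alone therefore cannot remove the offset. Theorem 3 must use positivity.

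*4) Overmodeling and Limitations:* Theorems 4 and 5 need only upper bounds on the length and degree. The estimated coefficients at inactive lags and excess degrees tend to zero. Some restriction such as A3 is necessary, because dependent noises could themselves be the input and output of another filter. Assumption A1 excludes finite-alphabet inputs. The criteria are generally nonconvex, and the proof of Theorem 5 does not compute $I_0$ or $\nu$.

## VII. CONCLUSION

For inputs satisfying A1 and A2, a Volterra filter is identified up to offsets in arbitrary independent input and output noise, unless it is linear with a Gaussian input. Neither the memory nor the degree has to be known. With everywhere finite input moment generating functions and zero-mean noises, identification is exact. Cross-cumulant matching is consistent up to offsets under the conditions of Theorem 4, and it attains a polynomial rate under those of Theorem 5. Explicit bounds on the required cumulant order, optimal rates, and online algorithms remain open.

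## APPENDIX A

We prove Lemma 2. Suppose $L\ne0$ and $L\phi=0$. The derivatives in $L$ involve an interval of some length $w$. Since $\phi$ is invertible, $L$ has order $q\ge1$. By stationarity, every shift of $L$ annihilates $\phi$. Divide $I=\{1,\dots,nw\}$ into $n$ intervals of length $w$, and place a shift $L_i$ on each.

Let $\mathbb K$ be the fraction field of the formal series in $s$. Let $\Delta(R)$ be the dimension over $\mathbb K$ of the span of the series $\partial^\alpha\phi$ with $\alpha\in\mathbb N^I$ and $|\alpha|\le R$.

*Upper bound.* Order the multi-indices by degree and then lexicographically. Let $\alpha^{(i)}$ be the leading multi-index of $L_i$. If $\alpha\ge\alpha^{(i)}$ componentwise, the relation $\partial^{\alpha-\alpha^{(i)}}L_i\phi=0$ expresses $\partial^\alpha\phi$ through earlier derivatives. Each remaining multi-index has a coordinate smaller than $q$ in each of the $n$ intervals. Therefore,

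$$\Delta(R)\le(wq)^n(R+1)^{nw-n}. \tag{A.1}$$

*Lower bound.* The $m=nw-n+1$ outputs $d_n,\dots,d_{nw}$ depend only on samples in $I$. The corresponding polynomials $f_k$ are algebraically independent, since each involves a variable absent from its predecessors. We claim that the derivatives $\partial_t^\beta\phi$ in these $m$ variables are linearly independent over $\mathbb K$.

Otherwise, clearing denominators gives $\sum_\beta c_\beta(s)\partial_t^\beta\phi=0$ with some $c_\beta\ne0$. Among the monomials occurring in the $c_\beta$, take one of smallest degree. Its coefficient in this relation gives

$$E\big[\pi(d)e^{t\cdot d}\big]=0$$

as a formal series, for a nonzero polynomial $\pi$. Hence $E|\pi(d)|^2=0$, which contradicts A1 and algebraic independence.

Since $\partial_t^\beta\phi=\prod_kP_k^{\beta_k}\phi$ involves $s$-derivatives of order at most $p|\beta|$, the claim gives

$$\Delta(R)\ge\binom{\lfloor R/p\rfloor+m}{m}.$$

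This grows as $R^{nw-n+1}$, contradicting (A.1).

Finally, if $L\tilde\phi=0$, then (2) shows that $e^{-a}Le^a$ annihilates $\phi$. Thus $L=0$. □

## APPENDIX B

We prove Lemma 4.

(i) First consider a sequence $y$ that tends to zero at both ends and satisfies $y\cdot y_k=0$ for all $k$. If $i_0=i_1$, then $y=0$ immediately. Otherwise, $y$ solves a periodic recurrence that can be run in both directions. Its state after $m$ periods is $T^mz$ for a fixed invertible matrix $T$. Decay as $m\to+\infty$ places $z$ in the generalized eigenspaces with eigenvalues inside the unit circle. Decay as $m\to-\infty$ places it in those with eigenvalues outside. Hence $z=0$. For an array, apply this argument to one slot at a time.

(ii) Part (i) gives $A(y,\cdot,\dots,\cdot)=0$. By shift invariance, the same holds for all shifts of $y$. These form a regular family, so (i) gives $A=0$.

(iii) The sequence $Gy$ decays and annihilates the family, so $Gy=0$ by (i). The $z$-transforms of $y$ and of the convolution kernel of $G$ are analytic in an annulus around the unit circle. Their product is zero and $G\ne0$. Hence $y=0$.

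(iv) The map $\lambda\mapsto\sum_l\lambda_lGy_l$ commutes with $S^n$. In blocks, it has the form

$$\lambda\longmapsto\Big(\sum_jB_j\lambda^{(m+j)}\Big)_{m\in\mathbb Z},$$

where $B(z)=\sum_jB_jz^j$ is analytic in an annulus around the unit circle.

If $\det B(z)$ vanished identically, Cramer's rule would give a nonzero analytic row vector $y(z)$ with $y(z)B(z)=0$. Its Laurent coefficients would form a sequence forbidden by (iii). Hence $B(z)^{-1}$ is meromorphic.

The residue of $z^m(z-1)^{-j-1}$ at $z=1$ is $\binom mj$. Any tame sequence therefore has blocks $\operatorname{Res}_{z=1}z^mR(z)$ for some rational vector $R$. Set

$$\lambda^{(m)}=\operatorname{Res}_{z=1}z^mB(z)^{-1}R(z).$$

This is a polynomial in $m$. Writing the residue as an integral over a small circle and summing under the integral gives

$$\sum_jB_j\lambda^{(m+j)}=\operatorname{Res}_{z=1}z^mR(z),$$

as required. For real data, take the real part of $\lambda$. □

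## REFERENCES

[1] Y. N. Rao, D. Erdogmus, and J. C. Principe, "Error whitening criterion for adaptive filtering: Theory and algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 3, 2005.

[2] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, no. 6, pp. 939–958, 2007.

[3] B. D. O. Anderson and M. Deistler, "Identifiability in dynamic errors-in-variables models," *J. Time Ser. Anal.*, vol. 5, no. 1, pp. 1–13, 1984.

[4] A. Delopoulos and G. B. Giannakis, "Consistent identification of stochastic linear systems with noisy input-output data," *Automatica*, vol. 30, no. 8, pp. 1271–1294, 1994.

[5] J. K. Tugnait and Y. Ye, "Stochastic system identification with noisy input-output measurements using polyspectra," *IEEE Trans. Autom. Control*, vol. 40, no. 4, pp. 670–683, 1995.

[6] R. C. Geary, "Inherent relations between random variables," *Proc. Roy. Irish Acad. A*, vol. 47, pp. 63–76, 1942.

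[7] O. Reiersøl, "Identifiability of a linear relation between variables which are subject to error," *Econometrica*, vol. 18, no. 4, pp. 375–389, 1950.

[8] D. Ben-Moshe, "Identification of linear regressions with errors in all variables," *Econometric Theory*, vol. 37, 2021; arXiv:1404.1473.

[9] L. Hunyadi and I. Vajk, "Estimating parameters of dynamic errors-in-variables systems with polynomial nonlinearities," in *Proc. 8th WSEAS Int. Conf. Signal Process.*, Istanbul, 2009, pp. 73–78.

[10] B.-E. Jun and D. S. Bernstein, "Extended least-correlation estimates for errors-in-variables non-linear models," *Int. J. Control*, vol. 80, no. 2, pp. 256–267, 2007.

[11] D. Mattera and L. Paura, "Higher-order cyclostationarity-based methods for identifying Volterra systems by input-output noisy measurements," *Signal Process.*, vol. 75, 1999.

[12] S. M. Schennach and Y. Hu, "Nonparametric identification and semiparametric estimation of classical measurement error models without side information," *J. Amer. Statist. Assoc.*, vol. 108, no. 501, pp. 177–186, 2013.

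[13] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, no. 1, pp. 303–323, 2022.

[14] J. J. Duistermaat and F. A. Grünbaum, "Differential equations in the spectral parameter," *Commun. Math. Phys.*, vol. 103, pp. 177–240, 1986.

[15] S. C. Coutinho, *A Primer of Algebraic D-Modules*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[16] S. Lang, "Hilbert's Nullstellensatz in infinite-dimensional space," *Proc. Amer. Math. Soc.*, vol. 3, pp. 407–410, 1952.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin, Germany: Springer, 1998.
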